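# Regularization-Free Principal Manifolds without Spurious Minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal curves are saddle points of the mean-squared projection distance. Gerber and Whitaker (2013) therefore proposed to minimize a measure of nonorthogonality, and showed that its critical points are weak principal curves. That conclusion depends on the freedom to rescale the curve parameter, which lowers the objective without moving the curve. It fails for the scale-free objective suggested in the same work, and it fails for closed curves. This paper proves a theorem that needs no rescaling. For both objectives, and for manifolds of every dimension, codimension and topology, a smooth coordinate mapping either defines a weak principal manifold or has infinitely many independent directions of negative second variation. Thus every local minimum is global, and every other critical point is a strict saddle. On a convex support, regular minima are principal manifolds in the original nearest-point sense.

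**Keywords:** principal curve, principal manifold, conditional expectation, second variation, strict saddle

## 1. Introduction

A principal manifold summarizes a distribution by a low-dimensional set, each point of which is the average of the data that project onto it. The notion extends principal component analysis and describes what a bottleneck autoencoder can be expected to learn. Let $Y$ be a random vector in $\mathbf R^N$.

**Definition 1 (Principal Manifold, after Hastie and Stuetzle, 1989)** *Let $g$ be a smooth map from an $m$-dimensional manifold to $\mathbf R^N$, and let $\lambda_g(y)$ be the parameter of a point of $g$ nearest to $y$. Then $g$ is a principal manifold of $Y$ if $E[Y\mid\lambda_g(Y)=s]=g(s)$.*

Principal curves are critical for the mean-squared projection distance, but Duchamp and Stuetzle (1996) showed that in the plane they are saddles. The usual response is to restrict length or roughness (Kégl et al., 2000; Smola et al., 2001). Meng and Perez (2026) recently developed this approach for parameter manifolds of general topology. The resulting minimizers depend on a tuning parameter and need not satisfy Definition 1.

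A second approach optimizes a *coordinate mapping* $\lambda$ and sets $g(s)=E[Y\mid\lambda(Y)=s]$ (Gerber et al., 2009). Only the orthogonality of the residual to the curve then remains to be enforced. For real-valued $\lambda$, Gerber and Whitaker (2013) introduced
$$q^2=E\big[\langle Y-g(\lambda),g'(\lambda)\rangle^2\big],\qquad q_n^2=E\left[\frac{\langle Y-g(\lambda),g'(\lambda)\rangle^2}{\|g'(\lambda)\|^2}\right].$$
Their main result, Theorem 5, states that the residual is orthogonal at every critical point of $q^2$, so that all critical points are minima. They suggested $q_n^2$ because $q^2$ can be reduced by reparametrization, but did not analyze it. Gerber (2021) interpreted $q^2$ as a squared gradient norm and noted that such objectives can, in general, acquire extra critical points. Lelièvre et al. (2023) derived the orthogonality condition for autoencoders and observed that it forces flat level sets. To our knowledge, no earlier work determines the local minima of $q_n^2$, or those of $q^2$ on a closed parameter manifold.

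These are the cases in which the shape of the curve matters. Replacing $\lambda$ by $c\lambda$ leaves the curve unchanged and divides $q^2$ by $c^2$. Hence
$$\frac{d}{dt}\,q(\lambda+t\lambda)^2\Big|_{t=0}=-2q(\lambda)^2.$$
This identity alone gives the theorem of Gerber and Whitaker. It does not say whether a nonorthogonal fit can be improved by changing its shape.

This paper shows that it always can. For $q_n^2$ and for $q^2$, with any parameter manifold of any dimension $m<N$,
$$\text{weak principal manifold}\iff\text{local minimum}\iff\text{finite Morse index}.$$
No assumption is made on noise level, curvature, reach or connectedness of the level sets. The directions of descent can be supported over an arbitrarily small part of the manifold. The main result is Theorem 7, on $q_n^2$. Theorem 8 treats $q^2$ and bounds the negative curvature explicitly. Corollary 10 passes from weak principal manifolds to Definition 1. Section 3 shows that second-order information is indispensable, since nonorthogonal critical points do occur once rescaling is unavailable.

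## 2. Conditional Expectation Manifolds

Throughout, smooth means $C^\infty$. Let $\Omega\subset\mathbf R^N$ be a compact region with smooth boundary. Let $Y$ have a smooth density $p$ on $\Omega$, and let $U$ be the set of interior points where $p>0$. Let $\Lambda$ be a Riemannian manifold without boundary, of dimension $1\le m<N$. A *coordinate mapping* is a smooth $\lambda:\Omega\to\Lambda$ whose derivative has rank $m$ almost everywhere.

Let $\Lambda_0$ consist of those $s\in\lambda(U)$ that are regular values of both $\lambda$ and $\lambda|_{\partial\Omega}$. This set is open. By Sard's theorem and the rank condition, it contains $\lambda(Y)$ almost surely. For $s\in\Lambda_0$, the level set $\Phi_s=U\cap\lambda^{-1}(s)$ is a manifold of dimension $N-m$. The coarea formula gives the conditional law of $Y$ a positive density on $\Phi_s$. Write $E_s$ for its expectation. A continuous function that vanishes almost surely under this law vanishes on all of $\Phi_s$.

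The *conditional expectation manifold* is $g(s)=E_s[Y]$. It is smooth on $\Lambda_0$ by Lemma 2 below. Let $A=Dg$, let $T_s$ be the range of $A(s)$, and let $P$ be the orthogonal projection onto $T_s$. Split the residual into tangential and normal parts:
$$z=y-g(s),\qquad r=Pz,\qquad w=z-r.$$
Let $\Sigma(s)=E_s[zz^\top]$ have range $W_s$. Then $E_s[z]=0$, and $z\in W_s$ on $\Phi_s$. Functions of $(y,s)$ are evaluated at $s=\lambda(y)$ after any partial derivatives have been taken.

The two objectives are
$$q^2=E\|A^*z\|^2,\qquad q_n^2=E\|r\|^2.$$
For $q$ we assume that the expectation is finite. For $q_n$ we assume that $A(\lambda(Y))$ has rank $m$ almost surely, and delete the points of lower rank from $\Lambda_0$. The value of $q_n$ does not change when $\lambda$ is composed with a diffeomorphism of $\Lambda$.

Write $Q$ for either objective. In a chart, its integrand is a smooth function $F(y,s,g,A)$:
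$$F=z^\top AM(s)A^\top z\quad\text{for }q^2,\qquad F=z^\top A(A^\top A)^{-1}A^\top z\quad\text{for }q_n^2.$$
Here $M$ is the inverse of the metric.

Let $V\subset\Lambda_0$ be a chart domain, identified with an open subset of $\mathbf R^m$, and let $\rho$ be the density of $\lambda(Y)$ on $V$. A *local variation over $V$* is a smooth $\tau:\Omega\to\mathbf R^m$ that vanishes outside $\lambda^{-1}(K)$ for some compact $K\subset V$. Put $\lambda_t=\lambda+t\tau$ on $\lambda^{-1}(V)$ and $\lambda_t=\lambda$ elsewhere. Let $g_t$ be the conditional expectation given $\lambda_t$.

Fix an open $V'\supset K$ with compact closure in $V$. For small $t$ we have $\lambda_t^{-1}(V')=\lambda^{-1}(V')$, and $g_t=g$ outside a fixed compact subset of $V'$.

**Lemma 2** *If $f$ is smooth on $\lambda^{-1}(V)$, then $E_s[f]$ is smooth on $V$. The map $g_t(s)$ is smooth in $(t,s)$ for small $t$, and $\eta=\partial_tg_t|_{t=0}$ equals*
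$$\eta=-\frac1\rho\sum_{i=1}^m\partial_i\big(\rho E_s[\tau_iz]\big)-A\,E_s[\tau].\tag{1}$$

**Proof** Near each point of the compact set $\lambda^{-1}(s)$, complete $\lambda_t$ to a coordinate system depending smoothly on $t$. At boundary points, one of the added coordinates can be a defining function of $\partial\Omega$. After a partition of unity, integrals over level sets become integrals of smooth functions over fixed spaces or half-spaces. Since $\rho>0$, the smoothness claims follow.

For $\phi\in C_c^\infty(V)$, differentiate $E[\phi(\lambda_t)(Y-g_t(\lambda_t))]=0$ to obtain
$$E[\langle\nabla\phi,\tau\rangle z-\phi\,(A\tau+\eta)]=0.$$
Integration by parts in $s$ gives (1). ■

### 2.1 Variations of the Objective

Let $\delta Q(\tau)$ and $H(\tau)$ be the first and second derivatives of $Q(\lambda_t)$ at $t=0$. Call $\lambda$ *stable over $V$* if $H(\tau)\ge0$ for all local variations over $V$. This does not presuppose that $\lambda$ is critical. At noncritical mappings $H$ depends on the chart, and the results below hold for every choice.

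The second derivative of $g_t$ can be eliminated with a Lagrange multiplier. Subscripts on $F$ denote partial derivatives, and $A_i$ is the $i$th column of $A$. Define
$$a(s)=E_s[F_g]-\frac1\rho\sum_i\partial_i\big(\rho E_s[F_{A_i}]\big),\qquad L(y,s)=F(y,s,g(s),Dg(s))+\langle a(s),y-g(s)\rangle.\tag{2}$$
For both objectives $E_s[F_g]=0$, because $F_g$ is linear in $z$. For $\phi:V\to\mathbf R^N$ put
$$(\mathcal D\phi)(y,s)=F_g[\phi]+F_A[D\phi]-\langle a,\phi\rangle.$$
The choice of $a$ ensures that $E[\mathcal D\phi]=0$ whenever $\phi$ has compact support.

**Lemma 3** *Let $F''$ be the Hessian of $F$ in $(g,A)$. Then $\delta Q(\tau)=E[\partial_sL\cdot\tau]$ and*
$$H(\tau)=E\Big[\partial_s^2L[\tau,\tau]+2\,\partial_s(\mathcal D\eta)\cdot\tau+F''[(\eta,D\eta),(\eta,D\eta)]\Big].\tag{3}$$

**Proof** Define $L^t$ by replacing $g$ with $g_t$ in $L$, keeping $a$ fixed. On $\lambda^{-1}(V')$, the term $\langle a(\lambda_t),Y-g_t(\lambda_t)\rangle$ integrates to zero. Thus $Q(\lambda_t)$ differs by a constant from the integral of $L^t(y,\lambda+t\tau)\,p(y)$ over that set. Differentiating once and twice gives the stated expressions, plus $E[\mathcal D\eta]$ and $E[\mathcal D(\partial_t^2g_t|_{t=0})]$ respectively. Both extra terms vanish. ■

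The next lemma tests (3) on rapid oscillations. This is the classical route to the Legendre–Hadamard condition (see Dacorogna, 2008). Its use to isolate a mixed term is in the spirit of Goh (1966). Call a smooth function $\sigma$ on $\lambda^{-1}(V)$ *neutral* if $E_s[\sigma]=0$ and $E_s[\sigma z]=0$ for all $s\in V$. By (1), variations built from neutral functions bend the level sets without moving their means to first order.

**Lemma 4** *Let $\chi\in C_c^\infty(V)$, let $b:V\to\mathbf R^N$ be smooth, and let $\theta,\omega\in\mathbf R^m$ with $\|\omega\|=1$. Put $\psi=k\langle\omega,s\rangle$.*

*(a) For $\tau_k=\chi\,\big(k^{-1}\theta\sin\psi+k^{-2}\langle b,z\rangle\,\omega\cos\psi\big)$ and $\Xi=(\Sigma b-A\theta)\omega^\top$,*
$$\lim_{k\to\infty}H(\tau_k)=\tfrac12E\Big[\chi^2\big(F_{AA}[\Xi,\Xi]-2\langle\omega,\theta\rangle F_A[\Xi]\big)\Big].$$

*(b) For neutral $\sigma$ and $\tau_k=\chi\,\big(\sigma\sin\psi+k^{-3}\langle b,z\rangle\cos\psi\big)\,\omega$,*
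$$\lim_{k\to\infty}H(\tau_k)=\tfrac12E\Big[\chi^2\big(\sigma^2\,\partial_s^2L[\omega,\omega]-2\sigma F_A[\Sigma b\,\omega^\top]\big)\Big].$$

**Proof** Put $h=-\rho^{-1}\sum_i\omega_i\partial_i(\rho\chi\Sigma b)$. In case (a), Equation (1) gives
$$\eta=k^{-1}\chi(\Sigma b-A\theta)\sin\psi+k^{-2}h\cos\psi.$$
Thus $\tau_k$ and $\eta$ are $O(k^{-1})$, while
$$D\eta=\chi\,\Xi\cos\psi+O(k^{-1}),\qquad\partial_iD\eta=-k\omega_i\chi\,\Xi\sin\psi+O(1).$$
Up to $O(k^{-1})$, the integrand of (3) is
$$\chi^2\big(F_{AA}[\Xi,\Xi]\cos^2\psi-2\langle\omega,\theta\rangle F_A[\Xi]\sin^2\psi\big).$$

In case (b), $\eta=k^{-2}\chi\Sigma b\sin\psi+k^{-3}h\cos\psi$. Now $\eta$ and $D\eta$ are $O(k^{-1})$, and
$$\partial_iD\eta=-\omega_i\chi\,\Sigma b\,\omega^\top\sin\psi+O(k^{-1}).$$
Up to $O(k^{-1})$, the integrand is
$$\chi^2\big(\sigma^2\partial_s^2L[\omega,\omega]-2\sigma F_A[\Sigma b\,\omega^\top]\big)\sin^2\psi.$$
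All error terms are uniform and supported over $\operatorname{supp}\chi$. By the Riemann–Lebesgue lemma in $s$, both $\sin^2\psi$ and $\cos^2\psi$ may be replaced by $1/2$ in the limit. ■

**Lemma 5** *Suppose that $\lambda$ is stable over $V$ and that $\Sigma$ has constant rank on $V$. Let $s\in V$, $\xi\in W_s$ and $\omega\in\mathbf R^m$.*

*(i) The matrix $\partial_s^2L$ is positive semidefinite on $\Phi_s$.*

*(ii) The function $F_A[\xi\omega^\top]$ agrees on $\Phi_s$ with an affine function of $y$.*

*(iii) If $W_s\cap T_s\ne\{0\}$, then $E_s\big[F_A[\xi\omega^\top]\big]=0$.*

**Proof** We may take $\|\omega\|=1$.

(i) Suppose that $\partial_s^2L[\omega,\omega]<0$ on a ball $O\subset U\cap\lambda^{-1}(V)$. Choose $N+2$ distinct points of $O$ on one level set $\Phi_{s_0}$, and bump functions $f_j$ at these points with disjoint supports in $O$. For $s$ near $s_0$, every $E_s[f_j^2]$ is positive.

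Consider the $(N+1)\times(N+2)$ matrix with columns $(E_s[f_j],E_s[f_jz])$. It has constant rank on some nonempty open subset of that neighborhood. There its kernel has a smooth, compactly supported section $c(s)$ that is not identically zero. The function $\sigma=\sum_jc_j(\lambda)f_j$ is neutral and nonzero. For $\tau=\sigma\omega$ we have $\eta=0$, so $H(\tau)=E[\sigma^2\partial_s^2L[\omega,\omega]]<0$. This contradicts stability.

(ii) For a constant vector $b$, put $f=F_A[\Sigma b\,\omega^\top]$ and
$$\sigma=f-E_s[f]-\langle\Sigma^+E_s[fz],z\rangle.$$
The pseudoinverse $\Sigma^+$ is smooth because the rank is constant. The function $\sigma$ is neutral, and $E_s[\sigma f]=E_s[\sigma^2]$. Apply Lemma 4(b) with this $\sigma$ and with $Rb$ in place of $b$. This gives
$$2R\,E[\chi^2\sigma^2]\le E\big[\chi^2\sigma^2\partial_s^2L[\omega,\omega]\big]\qquad\text{for all }R>0.$$
Hence $\sigma=0$ on every $\Phi_s$, so $f$ is affine there.

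(iii) Since $\chi$ is arbitrary, Lemma 4(a) gives
$$E_s\big[F_{AA}[\Xi,\Xi]\big]\ge2\langle\omega,\theta\rangle E_s\big[F_A[\Xi]\big]$$
for every $s$ and all constant $b,\theta$. At the given $s$, write $\xi=\Sigma b$ and choose $b_0,\theta_0$ with $\Sigma b_0=A\theta_0\ne0$. The pair $(b+Rb_0,R\theta_0)$ yields $\Xi=\xi\omega^\top$ for every real $R$. Therefore $\langle\omega,\theta_0\rangle E_s[F_A[\xi\omega^\top]]=0$. This proves the claim when $\langle\omega,\theta_0\rangle\ne0$, and the remaining case follows by continuity. ■

### 2.2 Properties of Critical Points

**Definition 6 (Weak Principal Manifold, after Gerber and Whitaker, 2013)** *A coordinate mapping is orthogonal over $V$ if $A^\top z=0$ on $\Phi_s$ for every $s\in V$. It defines a weak principal manifold if it is orthogonal over all of $\Lambda_0$.*

**Theorem 7** *If $\lambda$ is stable over $V$ for $q_n^2$, then $\lambda$ is orthogonal over $V$.*

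**Proof** Suppose not. After shrinking $V$, we may assume that $E_s\|r\|^2>0$ throughout $V$ and that $\Sigma$ has constant rank. We will contradict the identity $E_s[r]=0$.

*Step 1: The first variation vanishes.* Let $\tau$ be supported over $K$. Choose $\phi\in C_c^\infty(V;\mathbf R^m)$ with $\phi(s)=s$ near $K$. For real $c$ and small $t$,
$$\lambda+t(\tau+c\,\phi\circ\lambda)=(\mathrm{id}+ct\phi)\circ\Big(\lambda+\frac t{1+ct}\,\tau\Big).$$
Invariance under diffeomorphisms gives
$$0\le H(\tau+c\,\phi\circ\lambda)=H(\tau)-2c\,\delta Q(\tau).$$
As $c$ is arbitrary, $\delta Q(\tau)=0$. By Lemma 3,
$$\partial_sL=0\quad\text{on }U\cap\lambda^{-1}(V).\tag{4}$$

*Step 2: The multiplier vanishes.* Differentiating the projection $A(A^\top A)^{-1}A^\top$ gives
$$F_A[\xi\omega^\top]=2\langle\xi,w\rangle\langle\omega,A^+r\rangle.\tag{5}$$
On $\Phi_s$ we have $w\in(I-P)W_s$. Each Cartesian coordinate $w_\alpha$ can therefore be written there as $\langle\xi,w\rangle$ with $\xi\in W_s$. Since $r=AA^+r$, Lemma 5(ii) provides matrices $B_\alpha$ and vectors $c_\alpha$, depending on $s$, such that
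$$w_\alpha r=B_\alpha z+c_\alpha\quad\text{on }\Phi_s,\qquad\alpha=1,\dots,N.\tag{6}$$

Suppose that $W_s\cap T_s=\{0\}$. The affine space $g(s)+W_s$ then has dimension at most $N-m$, and it contains the $(N-m)$-manifold $\Phi_s$. Hence $\Phi_s$ is open in it, and $I-P$ maps $W_s$ bijectively onto $T_s^\perp$. Thus $w$ ranges over an open subset of $T_s^\perp$, and $r=Cw$ for a linear map $C$. By (6), the homogeneous quadratic $w_\alpha Cw$ is affine on an open set, so it vanishes. This forces $C=0$, contrary to $E_s\|r\|^2>0$.

Lemma 5(iii) therefore applies at every $s\in V$ and gives $E_s[w_\alpha r]=0$ for all $\alpha$. By (5), $E_s[F_A]=0$. Consequently
$$a=0,\qquad L(y,s)=\|P(s)(y-g(s))\|^2.$$

*Step 3: Given $s$ and $w$, the nonzero values of $r$ lie in an open half-space.* Give $V$ the metric induced by $g$, and identify its tangent spaces with $T_s$. Let $\mathrm{II}$ be the second fundamental form, and define the symmetric shape operator by $\langle S_wX,X'\rangle=\langle\mathrm{II}(X,X'),w\rangle$. Differentiate $y=g+r+w$ along $X\in T_s$, keeping $y$ fixed. The tangential and normal parts are
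$$\nabla_Xr=-(I-S_w)X,\qquad\nabla_X^\perp w=-\mathrm{II}(X,r).\tag{7}$$
It follows that
$$\tfrac12\partial_sL[X]=-\langle r,X\rangle+\langle\mathrm{II}(X,r),w\rangle.\tag{8}$$
By (4), every point of $\Phi_s$ satisfies
$$r\in\ker(I-S_w).\tag{9}$$

Let $e\in\ker(I-S_w)$, so that $\nabla_er=0$. At a critical point of $L(y,\cdot)$, the coordinate and covariant Hessians agree. Differentiating (8) and using Lemma 5(i) gives
$$0\le\tfrac12\partial_s^2L[e,e]=\langle(\nabla_e\mathrm{II})(e,r),w\rangle-\|\mathrm{II}(e,r)\|^2.$$
For each pair $(s,w)$, fix an orthonormal basis $(e_i)$ of $\ker(I-S_w)$, and define a linear functional on $T_s$ by
$$\ell_{s,w}(X)=\sum_i\langle(\nabla_{e_i}\mathrm{II})(e_i,X),w\rangle.$$
Then $\ell_{s,w}(r)\ge\sum_i\|\mathrm{II}(e_i,r)\|^2$. By (9), $r$ lies in the span of the $e_i$ and $\langle\mathrm{II}(r,r),w\rangle=\|r\|^2$. Hence
$$\ell_{s,w}(r)>0\quad\text{on the open set }G=\{y\in U\cap\lambda^{-1}(V):r\ne0\}.\tag{10}$$

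*Step 4: The normal part $w$ takes finitely many values on $G\cap\Phi_s$.* Suppose that $v\in T_s$ is also tangent to $\Phi_s$ at $y$. The derivatives of $r$ and $w$ along $v$ are $v$ and $0$. Differentiating (6) gives
$$B_\alpha v=w_\alpha v\qquad\text{for all }\alpha.\tag{11}$$
By (9), $w$ maps $G\cap\Phi_s$ into the zero set of the polynomial $\det(I-S_w)$ on $T_s^\perp$. This polynomial equals $1$ at the origin, so its zero set has empty interior. Since $\Phi_s$ and $T_s^\perp$ have the same dimension, the differential of $w|_{\Phi_s}$ must be singular at every point of $G\cap\Phi_s$. A nonzero vector in its kernel lies in $T_s$ and satisfies (11). Each $w_\alpha$ is therefore an eigenvalue of $B_\alpha$, which proves the claim.

*Step 5: On $G$, the vector $r$ is tangent to the level sets.* Put
$$u(y)=\tfrac12L(y,\lambda(y)),\qquad\pi(y)=y-r=g(\lambda(y))+w.$$
By (4), $\nabla u=r$. Differentiating (4) also gives $\partial_y\partial_sL=-\partial_s^2L\,D\lambda$. Since $\partial_y^2L=2P$,
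$$D\pi=I-D^2u=(I-P)+\tfrac12D\lambda^\top\partial_s^2L\,D\lambda.$$
Thus $D\pi$ is symmetric, and Lemma 5(i) implies
$$\ker D\pi(y)\subset T_{\lambda(y)}.\tag{12}$$
Differentiating $\|\nabla u\|^2=2u$ shows that $D\pi\,r=0$.

Take $y\in G$ near which $D\pi$ has constant rank. Such points are dense in $G$. The image of a small neighborhood of $y$ is a submanifold. By symmetry, $\ker D\pi(y')$ is its normal space at $\pi(y')$. This kernel is therefore locally constant along level sets of $\pi$, a classical property of gradient maps (Hartman and Nirenberg, 1959).

By Step 4, $\pi$ is locally constant along the level sets of the submersion $\lambda$. Hence $\pi=f\circ\lambda$ near $y$, where $f-g$ is a smooth normal field. The Weingarten formula gives $P\,Df=(I-S_w)A$.

Let $X=A\,D\lambda\,r$, evaluated at $y$. From $Df\,D\lambda\,r=0$ we get $(I-S_w)X=0$. Since $S_w$ is symmetric and $X\in T_{\lambda(y)}$, the vector $X$ is orthogonal to the range of $Df$. Thus $X\in\ker D\pi(y)$.

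Let $y(t)$ be the integral curve of $r$ through $y$, and put $s(t)=\lambda(y(t))$. The map $\pi$ is constant on this curve. For small $t$, the fixed vector $X$ therefore lies in $\ker D\pi(y(t))$, and by (12) in $T_{s(t)}$. On the other hand, $\pi(y)-g(s(t))$ is normal to $T_{s(t)}$. Differentiating
$$\langle X,\pi(y)-g(s(t))\rangle=0$$
at $t=0$ yields $\|X\|^2=0$. As $A$ is injective, $D\lambda\,r=0$ at $y$. By continuity this holds throughout $G$.

*Step 6: The contradiction.* Fix $s\in V$. Let $w^1,\dots,w^J$ be the distinct values of $w$ on the nonempty set $G\cap\Phi_s$. They are taken on nonempty subsets $G_1,\dots,G_J$, which are open in $\Phi_s$. Put $r^j=E_s[r\,\mathbf 1_{G_j}]$.

By (10), $\ell_{s,w^j}(r^j)>0$, so $r^j\ne0$. By Step 5 we may take $v=r$ in (11), and integration gives
$$B_\alpha r^j=w^j_\alpha\,r^j\qquad\text{for all }\alpha.$$
A generic linear combination of the $B_\alpha$ thus has $r^1,\dots,r^J$ as eigenvectors with distinct eigenvalues. These vectors are linearly independent. Their sum, however, is $E_s[r]=0$. ■

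For the unnormalized objective, the descent directions can be written down explicitly.

**Theorem 8** *If $\lambda$ is stable over $V$ for $q^2$, then $\lambda$ is orthogonal over $V$. If $\Lambda=\mathbf R^m$, then every coordinate mapping satisfies*
$$\inf_\tau\frac{H(\tau)}{E\|D\tau\|^2}\le-\frac{2q^2}{E\|D\lambda\|^2}.\tag{13}$$
*Here the norms are Frobenius norms, and the infimum is over local variations over $\Lambda_0$ with $E\|D\tau\|^2>0$.*

**Proof** Apply Lemma 4(a) with $\theta=\omega$. Put $\xi=\Sigma b-A\omega$ and $\mu=\langle\omega,M\omega\rangle$. Then
$$F_A[\Xi]=2\langle\xi,z\rangle\langle AM\omega,z\rangle,\qquad F_{AA}[\Xi,\Xi]=2\mu\langle\xi,z\rangle^2.$$
For $\gamma>0$ choose $b=(\Sigma+\gamma I)^{-1}(A\omega+AM\omega/\mu)$. As $\gamma\to0$, the matrices $\Sigma(\Sigma+\gamma I)^{-1}$ stay bounded and converge to the projection onto $W_s$. Since $z\in W_s$, we get $\langle\xi,z\rangle\to\langle AM\omega,z\rangle/\mu$. Dominated convergence gives
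$$\lim_{\gamma\to0}\lim_{k\to\infty}H(\tau_k)=-E\big[\chi^2\langle AM\omega,z\rangle^2/\mu\big].\tag{14}$$
Stability forces the right side to vanish for all $\chi$ and $\omega$. Hence $A^\top z=0$ over $V$.

Now let $M=I$, and suppose that $H(\tau)\ge-\varepsilon E\|D\tau\|^2$ for all $\tau$ in the infimum, with $\varepsilon$ real. For the same variations,
$$\lim_{k\to\infty}E\|D\tau_k\|^2=\tfrac12E\big[\chi^2\|\omega^\top D\lambda\|^2\big].$$
With (14), this gives
$$E[\chi^2\langle A\omega,z\rangle^2]\le\tfrac\varepsilon2E\big[\chi^2\|\omega^\top D\lambda\|^2\big].$$
Let $\chi$ increase to $1$ on $\Lambda_0$, and sum over an orthonormal basis of vectors $\omega$. The result is $2q^2\le\varepsilon E\|D\lambda\|^2$, which proves (13). ■

Define the *Morse index* of $\lambda$ as the supremum, over charts, of the dimensions of spaces of local variations on which $H$ is negative definite.

**Corollary 9** *For $Q=q_n^2$ and for $Q=q^2$, the following are equivalent.*

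1. *The mapping $\lambda$ defines a weak principal manifold.*
2. *$Q(\lambda)=0$.*
3. *For every local variation, $Q(\lambda_t)$ has a local minimum at $t=0$.*
4. *The mapping $\lambda$ is stable over every chart.*
5. *The mapping $\lambda$ has finite Morse index.*

*In particular, every local minimum is global, and every other critical point is a strict saddle of infinite index.*

**Proof** Each of the first four statements implies the next. If the first fails, then $E_s\|A^\top z\|^2>0$ on a nonempty open subset of some chart. Choose infinitely many disjoint balls in this subset. Theorem 7 or 8 supplies a variation $\tau_j$ over the $j$th ball with $H(\tau_j)<0$. By (1), the corresponding $\eta_j$ is supported in that ball. Equation (3) then gives $H(\sum_jc_j\tau_j)=\sum_jc_j^2H(\tau_j)$ for finite sums. Hence the index is infinite. ■

On a convex support, the word "weak" can be dropped. The proof uses the potential that Asplund (1969) associated with nearest-point maps.

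**Corollary 10** *Suppose that $U$ is convex, $\lambda(U)=\Lambda_0$, and $Dg$ has rank $m$ on $\Lambda_0$. If any statement of Corollary 9 holds, then for every $y\in U$ the unique minimizer of $\|y-g(s)\|$ over $\Lambda_0$ is $\lambda(y)$. Thus $g$ is a principal manifold in the sense of Definition 1.*

**Proof** By orthogonality, $\Phi_s$ lies in the convex set $U\cap(g(s)+T_s^\perp)$. It is open in this set by dimension, and closed in it by continuity of $\lambda$. The two sets therefore coincide. In particular, $\Phi_s$ is convex and contains its mean $g(s)$.

Put $\pi=g\circ\lambda$. Differentiating $r(y,\lambda(y))=0$ and using (7) gives $(I-S_w)D\pi=P$. Hence $I-S_w$ is invertible on $T_s$ at every point of $\Phi_s$. It is the identity at $y=g(s)$, so by connectedness it is positive definite. Thus $D\pi=(I-S_w)^{-1}P$ is positive semidefinite.

By orthogonality, $\varphi(y)=\langle y,\pi(y)\rangle-\tfrac12\|\pi(y)\|^2$ has gradient $\pi$, so it is convex. For $y,y'\in U$,
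$$\tfrac12\|y-\pi(y')\|^2-\tfrac12\|y-\pi(y)\|^2=\varphi(y)-\varphi(y')-\langle\nabla\varphi(y'),y-y'\rangle\ge0.$$
If equality holds, $\varphi$ is affine on the segment from $y'$ to $y$. Its semidefinite Hessian $A\,D\lambda$ then annihilates $y-y'$ along the segment. Since $A$ is injective, $\lambda(y)=\lambda(y')$. ■

### 2.3 Remarks

Gerber and Whitaker (2013) also suggested restricting $q^2$ to unit-speed curves. On such curves $q=q_n$, and each varied curve can be reparametrized by arc length. Corollary 9 therefore excludes spurious local minima for this constrained problem as well.

Theorem 8 uses only $F_A$ and $F_{AA}$. Its first assertion remains true if a smooth function of $(y,s,g)$ is added to the integrand. For example, for any $\alpha>0$, a local minimum of $E\|Y-g(\lambda)\|^2+\alpha q^2$ is exactly orthogonal.

Convexity cannot simply be omitted from Corollary 10. Take a hairpin curve whose parallel legs are at distance $2$. Add symmetric noise in the normal direction, with a half-width that rises smoothly from $1/4$ to $3/2$ along part of one leg. The strip does not overlap itself, and the curve parameter is an orthogonal coordinate mapping. Yet some points assigned to the wide leg are closer to the other leg.

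## 3. Spurious Critical Points

The examples below show that "critical point" cannot be added to the list in Corollary 9 for either objective.

### 3.1 Conditional Expectation Curves in the Plane

**Proposition 11** *For the uniform distribution on any noncircular solid ellipse, there is a linear $\lambda$ with $q_n>0$ at which $q_n^2$ is stationary under every smooth variation.*

**Proof** Up to a similarity, $Y=(X_1+\beta X_2,X_2)$ with $X$ uniform on the unit disc and $\beta\ne0$. Take $\lambda(y)=y_1-\beta y_2$. Then
$$\rho=\tfrac2\pi\sqrt{1-s^2},\qquad g(s)=(s,0),\qquad E_s[Y_2^2]=\tfrac13(1-s^2),\qquad q_n^2=\tfrac14\beta^2.$$
By (5), $E_s[F_A]=\big(0,\tfrac23\beta(1-s^2)\big)$. Equation (2) gives $a=(0,2\beta s)$ and
$$L=(y_1-s)^2+2\beta sy_2.$$
Thus $\partial_sL=0$ at $s=\lambda(y)$, and $\lambda$ is stationary under local variations.

For an arbitrary smooth $\tau$, the endpoints of the curve need attention. The Morse lemma with parameter $t$ gives coordinates $(s,x)$ near either extreme point, with $s=\lambda_t$, in which $\Omega=\{x^2\le\pm(s-s_*(t))\}$. With $\zeta=|s-s_*(t)|^{1/2}$, each level set integral has the form
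$$\zeta\int_{-1}^1f(t,s,\zeta x)\,dx$$
for a smooth $f$. The last integral is even in $\zeta$. A smooth function that is even in one variable is a smooth function of its square and the remaining variables (Whitney, 1943). The factor $\zeta$ cancels in the quotient defining $g_t$, and the remaining denominator is positive. Hence $g_t(s)$ extends smoothly across both endpoints.

The first variation in Lemma 3 now applies with $a=(0,2\beta s)$ on all of $\mathbf R$. Integration by parts produces no boundary term, because $\rho E_s[F_A]$ vanishes at $s=\pm1$. ■

### 3.2 Closed Curves in Higher Dimensions

**Proposition 12** *There are a smooth positive density on a solid torus in $\mathbf R^4$ and a circle-valued $\lambda$ with $q>0$ at which $q^2$ is stationary under every smooth variation.*

**Proof** In $\mathbf R^4=\mathbf C^2$, use the orthonormal frame
$$e_1=(e^{is},0),\quad e_2=(ie^{is},0),\quad e_3=(0,e^{is}),\quad e_4=(0,ie^{is}).$$
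Let $(X_1,X_3,X_4)$ be uniform on a centered solid ellipsoid with semiaxes $1/2,c,1$ along the coordinate axes. For $0<v<1/4$ put $\Delta=1+X_1-v$. Choose $c>0$, and then $\beta>0$, such that
$$E[X_3^2/\Delta]=1,\qquad\beta^2E[X_3^2/\Delta^2]=v.$$
Put $X_2=\beta X_3/\Delta$. With an independent uniform angle $\Theta$, let
$$Y=e_1(\Theta)+\sum_{j=1}^4X_je_j(\Theta).$$
As $v\to0$, the semiaxis $c$ has a positive limit and $\beta\to0$. The parametrization then converges in $C^1$ to the embedding $e^{is}(1+x_1,\,x_3+ix_4)$. For small $v$ it is therefore itself an embedding. Thus $Y$ has a smooth positive density, and $\lambda(Y)=\Theta$ defines a coordinate mapping for which $\Lambda_0$ is the whole circle.

Symmetry and the choice of constants give $g=e_1$, $q^2=v$ and $E_s[F_A]=2(ve_2+\beta e_3)$. Hence $a=2(ve_1-\beta e_4)$. With $x_j=\langle y-g(s),e_j(s)\rangle$,
$$L=x_2^2+2vx_1-2\beta x_4.$$
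Since $\partial_sx_1=x_2$, $\partial_sx_2=-1-x_1$ and $\partial_sx_4=-x_3$, we obtain
$$\partial_sL=2\big(\beta x_3-(1+x_1-v)x_2\big).$$
This vanishes at $s=\lambda(y)$. Every value is regular and the circle has no boundary, so the computation of Lemma 3 applies to all smooth variations. ■

By Corollary 9, both examples are saddles of infinite index.

## 4. Conclusion

Once rescaling is removed, the orthogonality objectives can have critical points that are not principal curves. They have no such local minima, whatever the dimension, codimension or topology. Nonnegativity of the second variation alone characterizes the weak principal manifolds, and on convex supports the regular ones are nearest-point principal manifolds.

These results concern smooth coordinate mappings and the population objective. They do not assert that a minimum exists for every density, or that a descent method converges. The descent directions may oscillate rapidly, so a fixed finite model need not contain them. It remains open to find an analogue of (13) for $q_n^2$, and to determine how rich a model must be to inherit the result from a finite sample.
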